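# Disjoint Boxes in Learning and Density Estimation: VC Dimension, Growth Function and a Phase Transition in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the order of the Vapnik–Chervonenkis (VC) dimension of unions of $k$ pairwise disjoint axis-parallel boxes in $\mathbb R^d$, for every fixed $d$. The classical bounds are $\Omega(k)$ and $O(k\log k)$. It is shown that the correct order is $k$ when $d\le 3$ and $k\log\log k$ when $d\ge4$. For large $k$, the dependence on $d$ is linear up to a factor $\log d$. The same transition is established for the growth function of the induced partitions. These results give the optimal sample complexity of learning this class and of estimating a distribution in the multivariate $\mathcal A_k$ distance. Finally, we obtain the exact budget of cells under which all data-dependent histograms on disjoint boxes obey a uniform law of large numbers: $k_n=o(n)$ up to dimension three, and $k_n=o(n/\log\log n)$ from dimension four on.

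## I. Introduction

Summarizing data with a small number of disjoint boxes is a basic operation in classification, density estimation and hypothesis testing [1]–[3]. When the boxes are chosen after looking at the sample, the statistical price of that choice is measured by the VC dimension [4] of unions of $k$ disjoint boxes in $\mathbb R^d$. We denote this dimension by $V(d,k)$.

The class appears in several lines of work. Lugosi and Nobel [3] reduced the consistency of data-dependent histograms to a bound on the number of partitions that they can induce on a sample. Diakonikolas *et al.* [5]–[7] studied learning and testing in the multivariate $\mathcal A_k$ distance, which is the largest total discrepancy over $k$ disjoint boxes. The estimate $\tilde\Theta(kd)$ of the VC dimension is the learning benchmark in [7]. More recently, Bun *et al.* [8] considered the verification of learners for this class, and Black *et al.* [9] considered learning axis-aligned partitions with queries.

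The standard upper bound $V(d,k)=O(dk\log k)$ comes from the result of Blumer *et al.* [10] on $k$-fold unions. A factor $\log k$ also appears in the bound of Leboeuf *et al.* [11] for decision trees. Eisenstat and Angluin [12] showed that this factor is necessary for general $k$-fold unions, and Csikós *et al.* [13] showed that it is necessary for half-spaces in dimension at least four. Their unions are allowed to overlap. For disjoint boxes, to the best of our knowledge, no lower bound superlinear in $k$ was known in any fixed dimension, and no general upper bound improved on $O(k\log k)$.

We close this gap. For every fixed $d$,

$$
V(d,k)=\begin{cases}\Theta(k), & d\le 3,\\ \Theta(k\log\log k), & d\ge 4.\end{cases}
$$

The closest earlier results are in combinatorial geometry. Aronov *et al.* [14] and Pach and Tardos [15] found a doubly logarithmic factor in the size of $\epsilon$-nets for planar rectangles. For graphs drawn so that disjoint edges have disjoint bounding boxes, Scott and Wood [16] proved that the average degree is bounded in $\mathbb R^3$, while Tomon and Zakharov [17] showed that it is unbounded in $\mathbb R^4$. The latter result does not by itself give a large VC dimension: a shattered set must encode the choice of the boxes in their *union*, and this requires an unboundedly growing number of points per box.

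Our lower bound supplies such an encoding. Each box represents a walk down a labeled binary tree, and a parity rule keeps the boxes disjoint while leaving $\Omega(k\log\log k)$ routing decisions free. Each decision can be read from a single fixed point. The upper bounds count partitions of finite sets, using a crossing inequality in dimension three and an encoding by successive elimination in higher dimensions.

### A. Organization of the Paper

Section II gives the definitions, and Section III reduces the upper bounds to a counting problem. Section IV solves that problem. Section V describes the lower-bound construction. Section VI states the main theorem and its statistical consequences, and Section VII discusses what remains open. All proofs are in the appendices.

## II. Preliminaries

Logarithms are in base two. A *box* in $\mathbb R^d$ is a product of $d$ intervals, which may be open, closed, degenerate or unbounded. For a finite nonempty set $S$, $\operatorname{box}(S)$ is the smallest box containing $S$. Let $\mathcal P_{d,k}$ be the collection of all families of at most $k$ pairwise disjoint boxes, and let $\mathcal U_{d,k}$ be the class of their unions.

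**Definition 1.** $V(d,k)$ is the largest size of a set $X\subset\mathbb R^d$ such that every subset of $X$ equals $X\cap U$ for some $U\in\mathcal U_{d,k}$.

**Definition 2.** The *trace* of $\pi\in\mathcal P_{d,k}$ on a finite set $X$ is $\{X\cap B:B\in\pi\}\setminus\{\emptyset\}$. The *growth function* $\Delta_{d,k}(n)$ is the largest number of distinct traces on a set of $n$ points.

Both quantities are nondecreasing in all their arguments. Placing configurations in disjoint cubes gives

$$
V(d,k+k')\ge V(d,k)+V(d,k'),\qquad \Delta_{d,k+k'}(n+n')\ge\Delta_{d,k}(n)\,\Delta_{d,k'}(n'). \tag{1}
$$

Since $V(d,1)=2d$ [10], it follows that $V(d,k)\ge 2dk$. For $k\ge4$ we write

$$
\lambda_d(k)\equiv\begin{cases}1,& d\le3,\\ \log\log k,& d\ge4.\end{cases}
$$

### A. The $\mathcal A_k$ Distance

For probabilities $P$ and $Q$ on $\mathbb R^d$, this distance is [5]–[7]

$$
\|P-Q\|_{\mathcal A_k}\equiv\sup_{\pi\in\mathcal P_{d,k}}\sum_{B\in\pi}|P(B)-Q(B)|.
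$$

The supremum can be restricted to closed boxes with rational corners, by approximating first from inside with compact boxes and then from outside. It is therefore measurable when $Q$ is an empirical measure. Grouping the boxes by the sign of $P(B)-Q(B)$ gives

$$
\sup_{U\in\mathcal U_{d,k}}|P(U)-Q(U)|\le\|P-Q\|_{\mathcal A_k}\le2\sup_{U\in\mathcal U_{d,k}}|P(U)-Q(U)|. \tag{2}
$$

## III. The Counting Problem: From Boxes to Partitions of Finite Sets

The trace of a box is determined by at most $2d$ extreme points. The factor $\log k$ in the classical bound can be seen as the cost of saying which extreme points belong to the same box. We isolate this cost.

**Definition 3.** A partition of a finite subset of $\mathbb R^d$ is *separated* if the bounding boxes of its parts are pairwise disjoint. $\Pi(d,k)$ is the largest number of separated partitions with at most $k$ parts of a set with at most $2dk$ points.

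**LEMMA 1.** *For $n\ge 2dk$,*

$$
\Delta_{d,k}(n)\le\Big(\frac{en}{2dk}\Big)^{2dk}\,\Pi(d,k).
$$

*Moreover, $V(d,k)\le 8dk+2\log\Pi(d,k)$.*

Appendix I contains the proof.

## IV. Upper Bounds on the Number of Separated Partitions

### A. Dimensions up to Three

We use the following result, which states that graphs of separation dimension at most three have bounded average degree.

**LEMMA 2** (Scott and Wood [16]). *There is an absolute constant $\kappa\ge1$ with the following property. Suppose that a graph on $m$ vertices has three linear orders of its vertices such that, for any two vertex-disjoint edges, both endpoints of one precede both endpoints of the other in at least one order. Then the graph has at most $\kappa m$ edges.*

Ajtai *et al.* [18] counted plane graphs by means of a crossing inequality. Their method can be applied to Lemma 2 and gives the next bound.

**THEOREM 1.** *For $d\le3$, a set of $m$ points in $\mathbb R^d$ has at most $\exp(18\kappa m)$ separated partitions. In particular, $\log\Pi(d,k)=O(k)$.*

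Appendix II contains the proof.

### B. Arbitrary Dimension

In higher dimensions, we enclose each box in a dyadic cell whose central point belongs to the box. This device is related to the anchored rectangles of [14]. Disjointness implies that few boxes can miss a given point of their cells in only a few coordinates. Consequently, many wrong assignments of points to boxes can be eliminated by coarse information about a small set of faces.

**THEOREM 2.** *There is an absolute constant $C$ such that, for $d\ge4$ and $k\ge2$,*

$$
\log\Pi(d,k)\le C\,dk\,(\log d)\log(d\log k).
$$

Appendix III contains the proof.

## V. The Lower Bound: Routing with Disjoint Boxes

Fix integers $s,t\ge1$. The construction lives in $\mathbb R^{4t}$, and the case $t=1$ already gives the order $k\log\log k$. As in [17], containment of planar rectangles is represented by the coordinatewise order of $\mathbb R^4$.

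### A. Labeled Trees as Points of $\mathbb R^4$

Take $2^s$ complete binary trees of depth $s$, indexed by $\{0,1\}^s$. The children of a node $u$ are $u0$ and $u1$. Let $\mathcal N$ be the set of all non-root nodes, so that

$$
M\equiv|\mathcal N|=2^s(2^{s+1}-2)<2^{2s+1}.
$$

Let $A(v)$ be the set of non-root nodes on the path from the root to $v$, including $v$ unless it is a root. Put $A^\circ(v)=A(v)\setminus\{v\}$.

Order $\mathcal N$ by the left-to-right postorder $\le_1$ and by the right-to-left postorder $\le_2$ of the forest. A node follows its descendants in both orders, and two nodes that are not on a common root-to-leaf path are ordered oppositely. Hence, for $u,v\in\mathcal N$,

$$
v\le_1u\ \text{ and }\ v\le_2u\iff u\in A(v). \tag{3}
$$

For a binary string $x$, let $[l(x),r(x)]$ be its dyadic interval, where $l(x)=\sum_i x_i2^{-i}$ and $r(x)=l(x)+2^{-|x|}$. Put $\varphi(x)=(l(x),-r(x))$. Then $\varphi(x)\le\varphi(x')$ coordinatewise if and only if $x$ is a prefix of $x'$.

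For a labeling $w\in\{0,1\}^{\mathcal N}$, let $w^{i}$ list all its labels in the order $\le_i$. Let $w^{i,v}$ be the prefix of $w^i$ that ends with the label of $v$. Define

$$
z(w)=\big(\varphi(w^1),\varphi(w^2)\big),\qquad z(w,v)=\big(\varphi(w^{1,v}),\varphi(w^{2,v})\big).
$$

By (3), $z(w,v)$ records exactly the labels outside $A^\circ(v)$, and

$$
z(w)\le z(w')\iff w=w', \tag{4}
$$

$$
z(w,v)\le z(w')\iff w=w'\text{ outside }A^\circ(v), \tag{5}
$$

$$
z(w',v')\le z(w,v)\iff v\in A(v')\text{ and }w=w'\text{ outside }A^\circ(v'). \tag{6}
$$

### B. The Collection of Boxes

Let $\Omega=(\{0,1\}^{\mathcal N})^t$ and $K=|\Omega|=2^{tM}$. There will be one box for each $\omega=(\omega_1,\dots,\omega_t)\in\Omega$. We call $\omega_c$ the $c$-th *block* of $\omega$.

Let $H(w)\in\{0,1\}^s$ have as its $i$-th bit the parity of all labels of $w$ at depth $i$. Block $c$ uses the tree with index

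$$
\rho_c(\omega)=H(\omega_1)\oplus\cdots\oplus H(\omega_{c-1}),
$$

where $\rho_1=0$. For a node $u$ of depth less than $s$, let $\omega^{[c,u]}$ be obtained from $\omega$ by setting the labels of block $c$ on $A(u)\cup\{u0,u1\}$ to zero.

**Definition 4.** A *switch* is a triple $(c,u,\eta)$, where $1\le c\le t$, $\eta\in\Omega$, $u$ is a node of depth less than $s$ in the tree $\rho_c(\eta)$, and $\eta=\eta^{[c,u]}$. Its *test point* in $(\mathbb R^4)^t$ has component $z(\eta_c,u1)$ in block $c$ and component $z(\eta_{c'})$ in every block $c'\ne c$.

Let $f$ be any function from the switches to $\{0,1\}$. For each $\omega$ and $c$, start a walk at the root of the tree $\rho_c(\omega)$. From a node $u$, move to the child $ub$ with

$$
b=\omega_c(u0)\oplus\omega_c(u1)\oplus f\big(c,u,\omega^{[c,u]}\big). \tag{7}
$$

Let $\ell_c(\omega)$ be the leaf where the walk ends, and define the box

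$$
B_f(\omega)=\prod_{c=1}^t\big\{x\in\mathbb R^4:\ z(\omega_c,\ell_c(\omega))\le x\le z(\omega_c)\big\}. \tag{8}
$$

**THEOREM 3.** *There are $stK/4$ switches. For every $f$, the $K$ boxes $B_f(\omega)$ are pairwise disjoint, and their union contains the test point of a switch if and only if $f$ equals $1$ at that switch. Consequently,*

$$
V(4t,K)\ge stK/4.
$$

*For $t=1$, we also have $\Delta_{4,K}(3K)\ge2^{sK/4}$.*

Appendix IV contains the proof.

## VI. Main Results

Combining the two preceding sections gives the characterization.

**THEOREM 4.** *There are absolute constants $c,C>0$ such that the following holds for all $k\ge4$.*

**i)** *If $d\le3$, then $2dk\le V(d,k)\le Ck$.*

**ii)** *If $d\ge4$, then*

$$
c\,dk\log\Big(2+\frac{\log k}{d}\Big)\le V(d,k)\le C\,dk\,(\log d)\log(d\log k).
$$

**iii)** *For fixed $d$ and all $n\ge3k$, with constants depending only on $d$,*

$$
V(d,k)=\Theta\big(k\lambda_d(k)\big),\qquad \log\Delta_{d,k}(n)=\Theta\Big(k\log\frac nk+k\lambda_d(k)\Big).
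$$

Appendix V contains the proof. When $\log k\ge d^2$, the bounds in part ii) are $\Omega(dk\log\log k)$ and $O(dk\log d\,\log\log k)$.

### A. Sample Complexity of Learning and Estimation

A *$k$-histogram* is a density that is constant on each box of some $\pi\in\mathcal P_{d,k}$ and zero elsewhere.

**COROLLARY 1.** *Fix $d$. Let $k\ge4$, and let $\epsilon,\delta>0$ be below a sufficiently small absolute constant.*

**i)** *The PAC sample complexity of $\mathcal U_{d,k}$, allowing improper learners, is $\Theta\big((k\lambda_d(k)+\log(1/\delta))/\epsilon\big)$. In the agnostic case it is $\Theta\big((k\lambda_d(k)+\log(1/\delta))/\epsilon^2\big)$.*

**ii)** *Estimating an arbitrary distribution to expected $\mathcal A_k$ error $\epsilon$ takes $\Theta(k\lambda_d(k)/\epsilon^2)$ samples.*

**iii)** *A $k$-histogram on unknown boxes can be estimated to expected $L_1$ error $\epsilon$ from $O(k\lambda_d(k)/\epsilon^2)$ samples. This is optimal for $d\le3$.*

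Appendix VI contains the proof. By part iii), up to dimension three, not knowing the boxes costs only a constant factor.

### B. Consistency: The Exact Budget of Cells

The classical bound guarantees uniform convergence when $k_n=o(n/\log n)$. The next result gives the necessary and sufficient condition. Here $\hat P_n$ is the empirical measure of $n$ independent draws from $P$.

**THEOREM 5.** *Fix $d$ and a sequence $k_n\to\infty$. The following are equivalent.*

**i)** *$k_n\lambda_d(n)/n\to0$.*

**ii)** *$\|\hat P_n-P\|_{\mathcal A_{k_n}}\to0$ almost surely, for every $P$.*

**iii)** *Every rule that minimizes the empirical classification error over $\mathcal U_{d,k_n}$ has risk converging almost surely to the Bayes risk, for every distribution on $\mathbb R^d\times\{0,1\}$.*

Appendix VII contains the proof. When i) fails, the failure is witnessed by a single distribution that does not vary with $n$.

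## VII. Summary and Final Discussion

The statistical cost of choosing $k$ disjoint boxes from data is constant per box up to dimension three, and of order $\log\log k$ per box in every higher fixed dimension. Thus the customary factor $\log k$ is unnecessary, while the number of real parameters underestimates the complexity from dimension four on. The same transition governs the growth function, the sample complexity and the admissible number of cells.

### A. Limitations and Future Work

The results concern orders of growth, and no claim is made about practical constants or computational efficiency. A factor $\log d$ separates our bounds for large $k$. The boxes in Section V do not cover $\mathbb R^d$. Our upper bounds apply to partitions of the whole space into $k$ boxes, but we do not know whether the factor $\log\log k$ is needed for that subclass when $d\ge4$. We also do not know whether it is needed in Corollary 1 iii).

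## Appendix I: Proof of Lemma 1

Fix a trace on a set $X$ of $n$ points. From each part $X\cap B$, select a smallest and a largest point in each coordinate. The selected points have the same bounding box as $X\cap B$. This bounding box is contained in $B$, so its intersection with $X$ is exactly $X\cap B$.

The trace is therefore determined by a subset of at most $m=2dk$ points and a separated partition of that subset into at most $k$ parts. There are at most $(en/m)^m$ such subsets, which proves the first claim.

If $n\ge m$ points are shattered, then $2^n\le\Delta_{d,k}(n)$, because a trace determines the union of its parts. Since $\log(ex)\le x/2+2$ for $x\ge1$, we get $n\le n/2+2m+\log\Pi(d,k)$. This is the second claim. ∎

## Appendix II: Proof of Theorem 1

We may assume that $d=3$. Call a pair of the $m$ points an *edge*. Two edges *cross* if they are vertex-disjoint and their bounding boxes intersect.

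Given a separated partition, join one point of each part to the other points of that part. Edges in one part share a vertex, and edges in different parts have disjoint bounding boxes. The resulting graph has no crossings, and its components are the parts. It suffices to count graphs without crossings.

**A crossing inequality.** Two disjoint compact boxes are strictly separated in some coordinate. Lemma 2, applied to the coordinate orders with ties broken arbitrarily, shows that a graph without crossings on $m'$ of the points has at most $\kappa m'$ edges. By deleting one edge from each crossing pair, we see that a graph with $m'$ vertices and $q'$ edges has at least $q'-\kappa m'$ crossing pairs.

Put $a=2\kappa m$, and consider $q\ge a$ edges with $\chi$ crossing pairs. As in the standard sampling proof of the crossing inequality, keep each vertex independently with probability $p=a/q$. Taking expectations gives

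$$
p^4\chi\ge p^2q-\kappa pm=p^2q/2.
$$

Hence some edge crosses at least $2\chi/q\ge(q/a)^2$ others.

**Counting.** Define

$$
\psi(x)=\int_0^x3\min\{1,(y/a)^{-3/2}\}\,dy.
$$

This function is increasing, concave and at most $9a$. We show by induction that any set of $q$ edges has at most $\exp\psi(q)$ subsets without crossings. The case $q=0$ is clear.

For $q\ge1$, take an edge that crosses the largest number $D$ of other edges. A subset without crossings either omits this edge, or contains it and omits those $D$ edges. By induction and concavity, the number of such subsets is at most

$$
e^{\psi(q-1)}+e^{\psi(q-1-D)}\le e^{\psi(q)}\big(e^{-\psi'(q)}+e^{-(1+D)\psi'(q)}\big).
$$

If $q<a$, the last factor is at most $2e^{-3}<1$. Otherwise, put $\tau=q/a\ge1$. Then $\psi'(q)=3\tau^{-3/2}$ and $D\ge\tau^2$. Using $e^x\ge x^3/6$ and $1-e^{-x}\ge x/(1+x)$,

$$
e^{-(1+D)\psi'(q)}\le e^{-3\sqrt\tau}\le\tfrac29\tau^{-3/2}\le\tfrac34\tau^{-3/2}\le1-e^{-\psi'(q)}.
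$$

This completes the induction. The total count is at most $e^{9a}=\exp(18\kappa m)$. ∎

## Appendix III: Proof of Theorem 2

Let $Y$ have $m\le2dk$ points, with $m\ge1$. If $k<\log d$, the trivial bound $k^m$ is sufficient, so assume that $k\ge\log d$. We encode a separated partition $Y_1,\dots,Y_{k'}$, with $k'\le k$, for a decoder who knows $Y$.

Replace each coordinate by its rank among the distinct values of that coordinate. This preserves separation and places $Y$ in $\{0,\dots,2^h-1\}^d$, where $h=\lceil\log m\rceil$. Put $\Lambda=d(h+1)\ge4$.

**Dyadic cells.** Write $B_b=\operatorname{box}(Y_b)=\prod_iB_{b,i}$. Let $Q_{b,i}$ be the smallest dyadic interval of integers that contains the endpoints of $B_{b,i}$, and let $Q_b=\prod_iQ_{b,i}$. The *anchor* of a dyadic interval is the last element of its left half, or its only element if it is a singleton. By minimality, $B_{b,i}$ contains the anchor of $Q_{b,i}$.

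A *candidate* is a pair $(y,b)$ with $y\in Y\cap Q_b$. It *violates* coordinate $i$ if $y_i\notin B_{b,i}$. We claim that, for $0\le j\le d$,

$$
\#\{\text{candidates that violate at most }j\text{ coordinates}\}\le m\Lambda^j. \tag{9}
$$

Fix $y$ and a set $T$ of $j$ coordinates. Suppose that the candidates $(y,b)$ and $(y,b')$ violate no coordinate outside $T$, and that $Q_{b,i}$ and $Q_{b',i}$ have equal lengths for all $i\in T$. These intervals both contain $y_i$, so they coincide. The point formed by their anchors on $T$ and by $y$ outside $T$ lies in $B_b\cap B_{b'}$. Thus $b=b'$.

There are $(h+1)^j$ choices of lengths, at most $d^j$ choices of $T$, and $m$ choices of $y$. This proves (9).

**Initial message.** Send a subset of $Y$ with one representative from each part, using $m$ bits. Index the parts by a fixed order of their representatives. Then send the side lengths of all the cells, using at most $dk\lceil\log(h+1)\rceil$ bits.

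The decoder now knows every $Q_b$ and initializes lists $S_b=Y\cap Q_b$. These lists will shrink while always containing $Y_b$. Let $W=\sum_b|S_b|$, which is initially at most $m\Lambda^d$.

**An elimination round.** Suppose that $W\ge2m$. Let $j\in\{1,\dots,d\}$ satisfy

$$
2m\Lambda^{j-1}\le W<2m\Lambda^j,
$$

and put $g=\lceil d/j\rceil$. The decoder knows both numbers. By (9), at least $W/2$ of the listed candidates violate $j$ or more coordinates.

A sequence of $g$ independent uniform coordinates hits any fixed set of $j$ coordinates with probability at least $1-(1-j/d)^g>1/2$. Hence there is a sequence of $g$ coordinates such that at least $W/4$ listed candidates violate one of them. Send this sequence.

For each $b$, let $n_b$ be the size of $S_b$ at the start of the round, and put $u_b=\lceil n_b/(16g)\rceil$. Process the $2g$ corresponding faces of $B_b$ in order. For each face, sort the current list by that coordinate, starting from the side of the face and breaking ties in a fixed way. The points beyond the face form an initial segment, say of length $r$. Send $\lfloor r/u_b\rfloor$ and delete the first $u_b\lfloor r/u_b\rfloor$ points.

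No point of $Y_b$ is deleted. The $2g$ integers sent for $b$ have sum at most $n_b/u_b\le16g$. Together they have at most $\binom{18g}{2g}\le2^{18g}$ possible values, so the round costs at most $g\lceil\log d\rceil+18gk\le19gk$ bits.

At most $u_b-1<n_b/(16g)$ listed points remain beyond each processed face. Summing over faces and lists, at most $W/8$ of the violating candidates survive. The round therefore deletes at least $W/8$ candidates.

**Total length.** Each value of $j$ is used in at most $1+\log\Lambda/\log(8/7)\le6\log\Lambda$ rounds. Once $W<2m$, send one bit for each remaining candidate to say whether $y\in Y_b$. This determines the partition.

The decoder can determine the length of each successive message, so the code is prefix-free. Its length is at most

$$
3m+dk\lceil\log(h+1)\rceil+114\,k\log\Lambda\sum_{j=1}^d\Big\lceil\frac dj\Big\rceil=O(dk\log d\,\log\Lambda).
$$

Finally, $m\le2dk$ gives $\log\Lambda=O(\log(d\log k))$. ∎

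## Appendix IV: Proof of Theorem 3

**Number of switches.** Fix $c$ and all blocks of $\eta$ other than $c$. This fixes the tree $\rho_c(\eta)$. At depth $i<s$ there are $2^i$ choices of $u$, each with $2^{M-i-2}$ choices of $\eta_c$. Thus each pair $(c,i)$ contributes $K/4$ switches, and the total is $stK/4$.

**Disjointness.** Suppose that $\omega\ne\omega'$ and that $B_f(\omega)\cap B_f(\omega')\neq\emptyset$. Let $D_c$ be the set of nodes where $\omega_c$ and $\omega'_c$ differ. The lower corner of each box is below the upper corner of the other, so (5) gives

$$
D_c\subseteq A(\ell_c(\omega))\cap A(\ell_c(\omega'))\quad\text{for every }c. \tag{10}
$$

Let $c$ be the first block with $D_c\ne\emptyset$. By (10), $D_c$ has at most one node at each depth, and hence $H(\omega_c)\ne H(\omega_c')$.

If there were a next block $c'$ with $D_{c'}\ne\emptyset$, we would have $\rho_{c'}(\omega)\ne\rho_{c'}(\omega')$. The two walks in block $c'$ would then be in different trees, contradicting (10). So $\omega$ and $\omega'$ differ only in block $c$.

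Let $v$ be the deepest node of $D_c$, and let $u$ be its parent. By (10), both walks move from $u$ to $v$, and $D_c\subseteq A(u)\cup\{v\}$. Therefore $\omega^{[c,u]}=(\omega')^{[c,u]}$, and the two labelings differ at exactly one child of $u$. Rule (7) sends the walks to different children, a contradiction.

**Reading a switch.** Let $x$ be the test point of $(c,u,\eta)$. Since $A^\circ(u1)=A(u)$, equations (4)–(6) show that $x\in B_f(\omega)$ if and only if

(a) $\omega$ agrees with $\eta$, except possibly on $A(u)$ in block $c$; and

(b) the walk of $\omega$ in block $c$ visits $u1$.

Under (a), we have $\rho_c(\omega)=\rho_c(\eta)$, $\omega^{[c,u]}=\eta$ and $\omega_c(u0)=\omega_c(u1)=0$. If the walk reaches $u$, it therefore moves to $u1$ exactly when $f(c,u,\eta)=1$. It remains to find an $\omega$ that satisfies (a) and whose walk reaches $u$.

Write the path from the root to $u$ as $v_0,v_1,\dots,v_i=u$. Choose the labels of $v_i,v_{i-1},\dots,v_1$ in that order. The decision (7) at $v_{j-1}$ does not depend on the labels of $v_1,\dots,v_{j-1}$, and it changes when the label of $v_j$ is flipped. We can thus choose that label to direct the walk to $v_j$, and the later choices do not disturb this decision. The resulting walk reaches $u$.

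So $x$ is covered if and only if $f(c,u,\eta)=1$. Since $f$ is arbitrary, the test points are distinct and are shattered.

**Growth function.** Let $t=1$, so that only one tree is used. The boxes (8) have $K$ possible upper corners and at most $2^s\cdot2^{M-(s-1)}=2K$ possible lower corners. On this set of at most $3K$ points, each box is the bounding box of its trace. The trace of the family thus determines its union, and hence determines $f$. This gives $2^{sK/4}$ distinct traces. ∎

## Appendix V: Proof of Theorem 4

The upper bounds on $V$ follow from Lemma 1 and Theorems 1 and 2. The same results give the upper bound on $\Delta_{d,k}(n)$, using monotonicity when $3k\le n<2dk$. The lower bound in i) was noted after (1).

For the lower bound in ii), put $x=(\log k)/d$. If $x<8$, it suffices to use $V(d,k)\ge2dk$. Otherwise, take

$$
t=\lfloor d/4\rfloor\ge d/7,\qquad s=\big\lfloor\tfrac12\log(2x)\big\rfloor\ge\tfrac13\log x\ge1.
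$$

Then $tM<(d/4)\,2^{2s+1}\le dx=\log k$, so $K\le k$. By (1) and Theorem 3,

$$
V(d,k)\ge\Big\lfloor\frac kK\Big\rfloor\frac{stK}4\ge\frac{stk}8\ge\frac{dk\log x}{168}.
$$

This proves ii), and hence the claim about $V$ in iii).

Singleton boxes give $\Delta_{d,k}(n)\ge\binom nk\ge(n/k)^k$. This is sufficient when $d\le3$ or $k$ is bounded. For $d\ge4$ and large $k$, use the above parameters for dimension four. Then (1) and Theorem 3 give

$$
\log\Delta_{d,k}(3k)\ge sk/8=\Omega(k\log\log k).
$$

The larger of the two lower bounds is at least half their sum, which proves iii). ∎

## Appendix VI: Proof of Corollary 1

**i)** A class of VC dimension $V$ has PAC sample complexity $\Theta((V+\log(1/\delta))/\epsilon)$ [19] and agnostic sample complexity $\Theta((V+\log(1/\delta))/\epsilon^2)$ [20]. Apply Theorem 4.

**ii)** For a class of VC dimension $V$, the expected uniform deviation of $\hat P_n$ from $P$ is $O(\sqrt{V/n})$ [2]. Together with (2), this gives the upper bound.

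For the lower bound, consider distributions on a shattered set of $V(d,k)$ points. By (2), their $\mathcal A_k$ distance is at least their total variation distance. Any estimate can be replaced by a nearest distribution on this set, at most doubling its $\mathcal A_k$ error. Estimating a distribution on $V$ points to total variation error $\epsilon$ requires $\Omega(V/\epsilon^2)$ samples [21].

**iii)** Consider the class $\mathcal Y$ of sets $\{f>g\}$, where $f$ and $g$ are $k$-histograms. Fix $n\ge3k$ points and the traces of the two families of boxes. At each point, $f-g$ is a linear form in at most $2k$ heights. By Sauer's lemma for homogeneous half-spaces, these forms have at most $(en/2k)^{2k}$ patterns of positivity.

If $\mathcal Y$ shatters the points, then $2^n\le\Delta_{d,k}(n)^2(en/2k)^{2k}$. By Theorem 4, this forces $n=O(k\lambda_d(k))$.

When the target is a $k$-histogram, Yatracos' minimum distance estimate has $L_1$ error at most four times the uniform deviation on $\mathcal Y$, plus an arbitrarily small optimization error [2, Ch. 6]. This gives the upper bound. Histograms on $k$ fixed boxes require $\Omega(k/\epsilon^2)$ samples by [21]. ∎

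## Appendix VII: Proof of Theorem 5

**Sufficiency.** Under i), Theorem 4 gives $V_n\equiv V(d,k_n)=o(n)$. By the VC inequality [1, Ch. 12], for large $n$ the uniform deviation over $\mathcal U_{d,k_n}$ exceeds $\epsilon$ with probability at most

$$
8(en/V_n)^{V_n}e^{-n\epsilon^2/32}.
$$

The same bound holds for the uniform deviation of the empirical classification errors. It is summable in $n$, so ii) follows from (2) and the Borel–Cantelli lemma.

Every Borel set can be approximated in measure by a finite union of disjoint boxes. Since $k_n\to\infty$, the best risk in $\mathcal U_{d,k_n}$ tends to the Bayes risk. This gives iii).

**Necessity.** Suppose that $k_n\ge\beta n/\lambda_d(n)$ for some $\beta\in(0,1)$ and all $n$ in an infinite set $I$. We construct a distribution $P$ such that, for infinitely many $n$ and almost every sample, some $U\in\mathcal U_{d,k_n}$ satisfies

$$
\hat P_n(U)=0,\qquad P(U)\ge\beta/384. \tag{11}
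$$

This contradicts ii). If all labels are zero, $U$ is also an empirical risk minimizer, so iii) fails as well. In both constructions below, $U$ is chosen from a finite family for each $n$, so the choice is measurable.

For $d\le3$, let $P$ be uniform on the unit cube, and divide the cube into $2n$ equal slabs. At least $n$ slabs contain no sample point. The union of $\min\{k_n,n\}$ of them satisfies (11).

For $d\ge4$, embed the construction of Theorem 3 with $t=1$ in $\mathbb R^d$. It involves $a=sK/4$ test points and finitely many compact boxes. Replace all of them by their closed $\ell_\infty$ neighborhoods of one sufficiently small radius. We obtain $a$ disjoint cubes, any subfamily of which can be covered by $K$ disjoint boxes that avoid the remaining cubes. Call this configuration a *gadget*. A scaled copy of it, with all its boxes, fits inside any cube.

We define nested families of cubes, starting from $\mathcal C_0=\{[0,1]^d\}$. Write $N_j=|\mathcal C_j|$. For $s=\lfloor\frac14\log\log n\rfloor$, both $K$ and $a$ are $n^{o(1)}$. Given $\mathcal C_{j-1}$, we can therefore choose $n=n_j\in I$, larger than all previous choices, such that

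$$
s\ge\max\{1,\tfrac18\log\log n\},\qquad N_{j-1}\,a\le n,\qquad K\le k_n.
$$

Inside each cube of $\mathcal C_{j-1}$, place $\lceil2n/(N_{j-1}a)\rceil$ gadgets in disjoint subcubes of at most half its diameter. Let $\mathcal C_j$ consist of the cubes of all these gadgets. Then $2n\le N_j\le3n$.

Let $P$ be the law of the limit point of a nested sequence of cubes, chosen uniformly at each step. Every cube of $\mathcal C_j$ has probability $1/N_j$.

For $n=n_j$, at least half the cubes of $\mathcal C_j$ contain no sample point. Select the

$$
q=\min\{N_j/a,\ \lfloor k_n/K\rfloor\}
$$

gadgets with the most empty cubes. Together they have at least $qa/2$ empty cubes. At most $qK\le k_n$ disjoint boxes cover these cubes and avoid all other cubes of $\mathcal C_j$. Their union $U$ has $\hat P_n(U)=0$ and

$$
P(U)\ge\frac{qa}{2N_j}\ge\min\Big\{\frac12,\ \frac{k_ns}{16N_j}\Big\}\ge\frac{\beta}{384}.
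$$

This proves (11). ∎
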